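# Minimal Distance-based Generalisation Operators for Lists: Polynomial Time over Fixed Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern is distance-based for a set of lists if it covers all shortest edit paths between enough pairs of them to connect the set. Estruch, Ferri, Hernández-Orallo and Ramírez-Quintana studied these patterns for the insertion/deletion distance. For their disjunctive language $\mathcal L_1$ and cost function $k_1$, they reduced the computation of a minimal pattern to a search over the partitions of a possibly exponential set. For the same distance, language and cost, we prove that some minimal pattern uses each letter at most once. For $m$ lists of total size $n$ over $\sigma$ letters, this gives an exact algorithm whose running time is both $O(n^{2\sigma+4})$ and $n^{O(m\log n)}$. Under the Exponential Time Hypothesis, two lists already require an exponent $\Omega(\sigma)$ over large fixed alphabets, and an exponent of order $\log n$ over unbounded ones. If neither $\sigma$ nor $m$ is bounded, the decision problem is NP-complete.

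**Keywords:** Distance-based methods, generalisation operators, edit distance, list-based representations, parameterised complexity

## 1 Introduction

A distance tells a learner which examples are alike, and a pattern tells the user what they have in common. The two descriptions need not agree. For instance, the pattern $ab+ba$ covers the lists $ab$ and $ba$, but it omits $a$, $b$, $aba$ and $bab$, which lie on the shortest edit paths between them. Distance-based generalisation [7, 9] removes this disagreement by requiring patterns to cover such intermediate elements. A cost function then selects a minimal pattern among those that do.

Estruch et al. [8] developed this theory for lists, using a language $\mathcal L_0$ of single patterns and a language $\mathcal L_1$ of disjunctions. Their operator for $\mathcal L_0$ merges the patterns of all the optimal alignments of two lists, of which there may be exponentially many. For $\mathcal L_1$, their Proposition 4 obtains a minimal pattern from some partition of the intermediate elements and some collection of inverse substitutions. The resulting search is impractical, so they propose a greedy algorithm, with no approximation guarantee. They also report that a particular version of the problem is NP-hard [7], a result we know only through that report.

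Later work used generalisation operators for sequences in conceptual clustering [10], but we know of no efficient exact algorithm for this minimisation problem. Neighbouring problems have different objectives. Arimura et al. [2] seek inclusion-minimal unions of a bounded number of patterns. Lancia et al. [12] separate explicit positive and negative examples by wildcard patterns, which is NP-complete even over two letters. Day et al. [4] study matching and analysis problems for subsequences with gap constraints.

In this paper we replace Proposition 4 of [8] by a normal form that can be searched efficiently. Consider $m\ge2$ lists of total size $n$ over $\sigma$ letters, with the distance and the cost $k_1$ of [8]. We prove the following.

- Some minimal pattern has at most one letter per disjunct, at most one disjunct per letter, and $O(m\log n)$ disjuncts (Theorem 1).
- A minimal pattern can be computed in time $O(n^{2\sigma+4})$, and also in time $n^{O(m\log n)}$. This remains true if we also optimise the graph that connects the examples (Theorem 2).
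- For two lists, the problem is W[1]-hard in $\sigma$. Under the Exponential Time Hypothesis, the exponents $O(\sigma)$ and $O(\log n)$ are then optimal up to constant factors (Theorem 3).
- With $\sigma$ and $m$ both unbounded, the decision problem is NP-complete, and no polynomial-time constant-factor approximation exists unless P = NP (Theorem 4).

We also obtain approximation schemes for bounded $\sigma$ or bounded $m$, and a polynomial-time minimal operator for $\mathcal L_0$ with its cost $k_0$.

Section 2 recalls the framework. Section 3 presents the operators and then the lower bounds. Section 4 discusses what remains open.

## 2 Framework

The notions in this section come from [8].

### 2.1 Distance-based Inductive Operators

In a metric space with distance $d$, an element $z$ is *between* $x$ and $y$ if $d(x,z)+d(z,y)=d(x,y)$. We write $[x,y]$ for the set of these elements, and $Set(p)$ for the set covered by a pattern $p$.

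**Definition 1. (Nerve, skeleton and distance-based pattern)** *Let $E$ be a finite set with at least two elements. A nerve of $E$ is a connected graph $\nu$ with vertex set $E$. Its skeleton is the union of the sets $[x,y]$ over the edges $\{x,y\}$ of $\nu$. A pattern $p$ is distance-based (db) wrt. $\nu$ if $Set(p)$ contains the skeleton.*

A *nerve function* $N$ assigns a nerve to each $E$. Our algorithms receive $\nu=N(E)$ as part of their input. We disregard singletons, for which the list itself is an optimal pattern.

### 2.2 Minimality

**Definition 2. (Minimal pattern and minimal operator)** *Given a cost function $k$, a db pattern wrt. $\nu$ is minimal (mdb) if it minimises $k(E,\cdot)$ among all db patterns wrt. $\nu$. An operator that returns such a pattern for $\nu=N(E)$ and every $E$ is a minimal distance-based generalisation (mdbg) operator relative to $N$.*

In the *free-nerve* version of the problem, the minimum is also taken over all nerves of $E$. The *decision problem* asks, given $E$, $\nu$ and an integer, whether some db pattern wrt. $\nu$ costs at most that integer.

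## 3 Inductive Operators for Lists

### 3.1 Metric space, pattern languages and cost functions

Lists are words over an alphabet $\Sigma$, and $\lambda$ is the empty list. The distance counts insertions and deletions. Thus
$$d(x,y)=|x|+|y|-2\,\mathrm{lcs}(x,y),$$
where $\mathrm{lcs}(x,y)$ is the length of a maximum common subsequence (*mcs*).

A pattern of $\mathcal L_0$ is a sequence of letters and distinct variables. Each variable stands for one letter or for $\lambda$, so a run $V^j$ of $j$ variables covers all lists of length at most $j$. The sequence of letters of $p$ is $Seq(p)$. A pattern of $\mathcal L_1$ is a finite sum of patterns of $\mathcal L_0$, called its *disjuncts*, and covers the union of their sets. Its length $|p|$ is its total number of letters and variables.

We put $m=|E|$, $n=\sum_{e\in E}(|e|+1)$ and $\sigma=|\Sigma|$. Letters absent from $E$ are useless, so in upper bounds we assume $\sigma\le n$.

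Let $j$ be the length of the longest disjunct of $p$ that consists only of variables, with $j=0$ if there is none. The fitness function $c'$ of [8] charges $j-|e|+1$ to an example $e$ with $|e|\le j$, and $1$ to any other example. The two cost functions of [8], for $\mathcal L_0$ and $\mathcal L_1$ respectively, are therefore
$$k_0(E,p)=m+\sum_{e\in E}\max(0,j-|e|),\qquad k_1(E,p)=|p|+m+\sum_{e\in E}\max(0,j-|e|).$$
The definition in [8] does not say which variable-only disjunct to use when there are several. We use the longest, which subsumes the others.

We call $k_1(E,p)-m$ the *price* of $p$. The price of $V^j$ is the increasing function
$$\omega(j)=j+\sum_{e\in E}\max(0,j-|e|)\le(m+1)j.\tag{1}$$

### 3.2 Notation and previous definitions

An *alignment* of $x$ and $y$ is an order-preserving set of matchings between equal letters of $x$ and $y$. It is *optimal* if it has $\mathrm{lcs}(x,y)$ matchings. We represent alignments by the classical edit graph (see [13]).

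**Definition 3. (Edit graph)** *The edit graph of $x$ and $y$ has the vertices $(u,v)$ with $0\le u\le|x|$ and $0\le v\le|y|$. It has arcs $(u-1,v)\to(u,v)$ labelled $x(u)$ and arcs $(u,v-1)\to(u,v)$ labelled $y(v)$. When $x(u)=y(v)$, it also has a diagonal arc $(u-1,v-1)\to(u,v)$ with that label. A path from $(0,0)$ to $(|x|,|y|)$ is optimal if it has $\mathrm{lcs}(x,y)$ diagonal arcs.*

Let $\Gamma(x,y)$ be the union of the optimal paths. A forward and a backward longest-path computation find it in time $O((|x|+1)(|y|+1))$. Every path from $(0,0)$ to $(|x|,|y|)$ in $\Gamma(x,y)$ is optimal, because all its arcs are tight for the forward computation.

Proposition 3 of [8] gives a necessary condition for membership in $[x,y]$. We need an exact description.

**Proposition 1.** *A list $z$ belongs to $[x,y]$ if and only if it is obtained from the label sequence of an optimal path by deleting some labels of non-diagonal arcs.*

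*Proof.* Put $\ell=\mathrm{lcs}(x,y)$. Suppose that $z$ is obtained in this way and keeps $\alpha$ unmatched letters of $x$ and $\beta$ unmatched letters of $y$. Then $d(x,z)\le|x|-\ell-\alpha+\beta$ and $d(z,y)\le|y|-\ell-\beta+\alpha$. These bounds add up to $d(x,y)$, so $z\in[x,y]$.

Conversely, let $z\in[x,y]$ and align $z$ optimally with $x$ and with $y$. Let $P$ and $Q$ be the respective sets of matched positions of $z$. Then
$$d(x,z)+d(z,y)=|x|+|y|-2|P\cap Q|+2\bigl(|z|-|P\cup Q|\bigr).$$
The positions in $P\cap Q$ spell a common subsequence of $x$ and $y$. Hence $|P\cap Q|=\ell$, and $P\cup Q$ contains every position of $z$.

Now read $z$ from left to right. For each position, advance to just before its partner or partners, deleting the labels passed. Then take the arc of that partner, which is diagonal if there are two. At the end, delete the remaining letters. This path is optimal and produces $z$. ∎

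In words, $z$ contains all the matched letters of an optimal alignment. In each gap of the alignment it contains any interleaving of a subsequence of the gap in $x$ with a subsequence of the gap in $y$. In particular, the greatest length of a list in the skeleton is
$$L=\max_{\{x,y\}\in\nu}\bigl(|x|+|y|-\mathrm{lcs}(x,y)\bigr)\le n-2.$$

### 3.3 Single list pattern language ($\mathcal L_0$)

Algorithm 1 of [8] is stated there to return a minimal pattern. This can fail, depending on the order in which the optimal alignment patterns are merged, which is left unspecified.

*Example 1.* The lists $abc$ and $bacb$ have the optimal alignment patterns $VaVbV$, $VbVcV$ and $VaVcV$. The $\uparrow$-transformation of [8] merges the first two into $V^3bV^3$. Merging this with the third gives $V^7$, for which $k_0=9$. However, $V^5$ is db and has $k_0=5$.

We avoid enumerating alignments by determining which letter sequences a db pattern can have.

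**Proposition 2.** *A word $w$ equals $Seq(p)$ for some db pattern $p\in\mathcal L_0$ wrt. $\nu$ if and only if $w$ is a subsequence of every mcs of every edge of $\nu$. This condition can be tested in time $O(n^2)$.*

*Proof.* By Proposition 1, each such mcs belongs to the skeleton, so the condition is necessary. Every list of the skeleton contains such an mcs, so under the condition $V^Lw(1)V^L\cdots w(|w|)V^L$ is db.

For the test, define the *progress* of a path as the length of the longest prefix of $w$ that is a subsequence of its diagonal labels. The progress after an arc is a non-decreasing function of the progress before it. Hence one pass over $\Gamma(x,y)$ computes the least progress at each vertex. The condition holds for $\{x,y\}$ exactly when the last vertex has value $|w|$. The graphs have total size $O(n^2)$. ∎

**Corollary 1.** *Given $E$ and $\nu$, an mdb pattern in $(\mathcal L_0,k_0)$ can be computed in time $O(\sigma n^2)$.*

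*Proof.* Test each one-letter word. If $a$ passes, then $V^LaV^L$ has the least possible cost, $m$. If none passes, the db patterns are the $V^j$ with $j\ge L$, and $V^L$ is minimal. ∎

### 3.4 Multiple list pattern language ($\mathcal L_1$)

The search space of [8] can be replaced by the following family.

**Definition 4. (Reduced pattern)** *A pattern is reduced if it has the form*
$$V^j+\sum_{a\in Z}V^{i_a}\,a\,V^{j_a},\qquad Z\subseteq\Sigma,\quad j,i_a,j_a\ge0.$$
*The sum over $Z$ is its core, and the term containing $a$ is its $a$-disjunct.*

The price of this pattern is $\omega(j)+\sum_{a\in Z}(i_a+j_a+1)$. Its $a$-disjunct covers a list $z$ exactly when
$$z(t)=a\quad\text{for some position $t$ with}\quad |z|-j_a\le t\le i_a+1.\tag{2}$$

**Theorem 1.** *Every $p\in\mathcal L_1$ can be converted in polynomial time into a reduced pattern $p'$ with $Set(p)\subseteq Set(p')$ and $k_1(E,p')\le k_1(E,p)$. Hence every nerve has a reduced mdb pattern. In any such pattern, $i_a,j_a<L$ for all $a\in Z$, and*
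$$|Z|\le q:=\min\bigl\{\sigma,\ \lfloor1+(m+1)\ln((m+1)n)\rfloor\bigr\}.$$

*Proof.* In each disjunct containing letters, keep one letter and turn the others into variables. This preserves the length and loses no covered list. Next, whenever two disjuncts $V^iaV^j$ and $V^{i'}aV^{j'}$ have the same letter, replace them by
$$V^{\max(i,i')}\,a\,V^{\max(j,j')}.$$
This covers both and is shorter than their sum. Finally, keep only the longest variable-only disjunct, adding $V^0=\lambda$ if there is none. No step changes the fitness term, so the first assertion follows.

Consider a reduced mdb pattern. An exponent $i_a$ or $j_a$ exceeding $L-1$ could be lowered without uncovering any list of the skeleton, so there is none.

Let $\ell_1\ge\dots\ge\ell_{|Z|}$ be the lengths of the disjuncts of the core, and let $T_h=\sum_{s\ge h}\ell_s$. Delete the disjuncts from the $h$-th onwards, and replace $V^j$ by $V^{\max(j,\ell_h)}$. The pattern remains db, and by (1) its price changes by at most $(m+1)\ell_h-T_h$. Minimality gives $\ell_h\ge T_h/(m+1)$, and therefore
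$$T_{h+1}\le T_1\exp\bigl(-h/(m+1)\bigr).\tag{3}$$
Since $V^L$ is db, $T_1\le\omega(L)\le(m+1)n$. If $Z\ne\emptyset$, then $T_{|Z|}\ge1$, and (3) gives the bound on $|Z|$. ∎

*Example 2.* The pattern $aV^3b^2V^2+VaV+V^2+V^4$ has length 17. Keeping the letter $a$ turns its first disjunct into $aV^7$. The remaining steps give $VaV^7+V^4$, of length 13.

We must still test a candidate against a skeleton that may be exponentially large. For a core $p$, let $u_p(x,y)$ be the greatest length of a list in $[x,y]\setminus Set(p)$, or $0$ if there is none.

**Proposition 3.** *Given a core $p$, the values $u_p(x,y)$ for all pairs in $E$ can be computed in total time $O(n^4)$.*

*Proof.* Fix $x$, $y$ and a length $\ell\le n$. Call a letter $a$ *forbidden at $t$* if $p$ has an $a$-disjunct and $\ell-j_a\le t\le i_a+1$. By (2), a list of length $\ell$ is uncovered exactly when none of its letters is forbidden at its position.

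Form the states $(v,t)$, where $v$ is a vertex of $\Gamma(x,y)$ and $0\le t\le\ell$. An arc $v\to v'$ with label $a$ gives the transition $(v,t)\to(v',t+1)$ if $t<\ell$ and $a$ is not forbidden at $t+1$. A non-diagonal arc also gives $(v,t)\to(v',t)$.

By Proposition 1, $[x,y]$ contains an uncovered list of length $\ell$ exactly when $((|x|,|y|),\ell)$ is reachable from $((0,0),0)$. Testing all lengths takes time $O(n^2(|x|+1)(|y|+1))$. Summing over the pairs gives the claim. ∎

```
Input:  a set E of lists and a nerve ν of E
Output: an mdb pattern of E wrt. ν
1 for every core p with at most q disjuncts and exponents at most n−2 do
2     compute u_p(x,y) for all x,y in E
3     j ← max { u_p(x,y) : {x,y} is an edge of ν }
4     record p + V^j if it is the cheapest pattern found so far
5 return the last pattern recorded
```

**Algorithm 1:** An exact mdbg operator for $(\mathcal L_1,k_1)$.

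**Theorem 2.** *Algorithm 1 computes an mdb pattern in $(\mathcal L_1,k_1)$. Its running time is both $O(n^{2\sigma+4})$ and $n^{O(m\log n)}$. The free-nerve version can be solved within the same bounds.*

*Proof.* The pattern $p+V^j$ covers $[x,y]$ exactly when $j\ge u_p(x,y)$. Since $\omega$ is increasing, line 3 gives the cheapest db completion of $p$. By Theorem 1, line 1 visits the core of an mdb pattern.

The number of cores is at most $((n-1)^2+1)^\sigma\le n^{2\sigma}$. It is also at most $(\sigma(n-1)^2+1)^q\le n^{3q}$, where $q=O(m\log n)$. Proposition 3 now gives both time bounds.

For the free-nerve version, let line 3 choose the least $j$ for which the pairs with $u_p(x,y)\le j$ form a connected graph on $E$. Theorem 1, applied to an optimal nerve, shows that the same cores suffice. ∎

The normal form also gives approximations with a guarantee.

**Corollary 2.** *Given $E$, $\nu$ and $0<\varepsilon\le1$, a db pattern whose cost $k_1$ is at most $1+\varepsilon$ times the minimum can be computed in time $O((5\sigma/\varepsilon)^{2\sigma}n^4)$, and also in time $n^{O(m\log(m/\varepsilon))}$.*

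*Proof.* Take a reduced mdb pattern. Its price is at least $L$, and at least $T_1$.

Rounding the exponents of its core up to multiples of $\lceil\varepsilon L/(2\sigma)\rceil$ adds at most $\varepsilon L$ to the price. A rounded exponent has at most $2\sigma/\varepsilon+2$ possible values. Trying these cores in line 1 gives the first bound.

For the second, let $h=\lceil(m+1)\ln((m+1)/\varepsilon)\rceil$. If the core has more than $h$ disjuncts, keep the $h$ longest and replace $V^j$ by $V^{\max(j,\ell_{h+1})}$. By (1) and (3), this adds at most $(m+1)T_{h+1}\le\varepsilon T_1$. It therefore suffices to try the at most $n^{3h}$ cores with at most $h$ disjuncts. ∎

### 3.5 Lower bounds for two lists

A set of two lists has only one nerve, so a lower bound for two lists applies to every nerve function. We reduce from an auxiliary problem.

**Definition 5. (Threshold system)** *A threshold system consists of an even integer $r\ge2$, integers $D,T\ge0$, and $\mu$ clauses. A clause is a non-empty partial map $c$ from $\{1,\dots,r\}$ to $\{0,\dots,D\}$. A vector $\tau$ of $r$ non-negative integers satisfies $c$ if $\tau_s\ge c(s)$ for some $s\in Dom(c)$. A solution is a vector that satisfies all clauses and has $\sum_s\tau_s\le T$.*

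We assume that for each $s$ the system contains the *trivial clause* $s\mapsto0$. This does not change the solutions.

We build two lists over the $r+5$ letters $a_1,\dots,a_r,f,g,\gamma,\varphi,\psi$. One family of optimal alignments forces a large right exponent in each $a_s$-disjunct. A second family tests the clauses on the left exponents. Selecting one block among many by long runs of a padding letter is an idea from the lower bounds for sequence comparison in [1, 3].

**The construction.** Let $A=a_1\cdots a_r$, and let $A_{c,\theta}$ be its subsequence formed by the $a_s$ with $c(s)=\theta$. For the clauses $c_1,\dots,c_\mu$, put
$$\begin{aligned}
X_c&=A_{c,0}f^MA_{c,1}f^M\cdots A_{c,D}f^M\,g^{\,r+1-|Dom(c)|},\\
X&=f^GX_{c_1}f^G\cdots f^GX_{c_\mu}f^G,\qquad Y=(Af^M)^{D+1}g^{r+1},\\
x&=\gamma^U\,a_1^{K_1}\cdots a_r^{K_r}\,\gamma^U\,\varphi^R\,X,\\
y&=f^{Q-G}\,Y\,f^{Q-G}\,\gamma^U\,a_r\cdots a_1\,\psi^b\,\gamma^U.
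\end{aligned}$$
The occurrences in the block $a_s^{K_s}$ of $x$ are called *heavy*, of *level* $s$. The occurrences of $a_1,\dots,a_r,g$ in $X$ and in $y$ are called *minor*. Their number is
$$\kappa=\mu(r+1)+r(D+1)+2r+1.$$
The parameters are defined in the following order:
$$\begin{gathered}
M=2r(\kappa+1),\quad F=(D+1)M,\quad G=F+2\kappa,\quad Q=(\mu+1)G+\mu F,\\
U=(Q+r)/2,\quad P=3U+2(Q-G)+|Y|+r,\quad R=2P,\quad I=2U+R+Q-G,\\
S=r(I-U+2\kappa+1)+MT,\quad b=S+1,\quad W=2U+R+|X|+|y|,\\
H_s=8^{r-s+1}(r+1)W\ \ (1\le s\le r),\quad H_{r+1}=0,\quad K_s=H_s-H_{s+1},\\
\Lambda_s=H_s+b+2U+R+Q,\qquad B=S+\sum_{s=1}^r\Lambda_s.
\end{gathered}$$

Both $Y$ and each $X_c$ contain $F$ copies of $f$, and $X$ contains $Q$ copies. Each $X_c$ is a subsequence of $Y$, ends in $g$, and has exactly $r+1$ minor letters. The number of non-heavy letters in $x$ and $y$ together is $W$. We also have
$$P=U+|y|-b,\qquad K_s\ge\tfrac78H_s\ge W\ge P,\qquad B\le(r+1)W+\sum_sH_s.\tag{4}$$
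The lists can be built in time $8^r\,\mathrm{poly}(r,D,T,\mu)$.

**Proposition 4.** *We have $\mathrm{lcs}(x,y)=2U+1=Q+r+1$. The optimal alignments are exactly those of the following two types.*

- *Type I, of level $s$: the matched letters are all copies of $\gamma$, and one heavy $a_s$ with the $a_s$ in the factor $a_r\cdots a_1$ of $y$.*
- *Type II, of clause $c$: the matched letters of $x$ are all its copies of $f$, and the minor letters of $X_c$, whose partners lie in $Y$.*

*Every level and every clause occurs.*

*Proof.* Type I alignments clearly exist for every level. For Type II, embed $X_c$ in $Y$. On each side of $X_c$ there are at most $Q-G$ copies of $f$, and these fit into the corresponding run $f^{Q-G}$.

Now consider any alignment. It matches no $\varphi$ or $\psi$, and it has at most $\kappa$ matchings on letters other than $f$ and $\gamma$. Every $\gamma$ precedes every $f$ in $x$ and follows every $f$ in $y$. So the alignment cannot match both letters.

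Suppose that no $f$ is matched. If a letter of $X$ is matched, the last $\gamma$-run of $y$ is unmatched. If a letter of $Y$ is matched, the first $\gamma$-run of $x$ is unmatched. In either case there are at most $U+\kappa<2U+1$ matchings. Otherwise, every matching on a letter other than $\gamma$ joins a heavy letter to $a_r\cdots a_1$. There is at most one of these, since the two orders are opposite. The total is then at most $2U+1$, with equality only for Type I.

Suppose that some $f$ is matched. Each of the following events leaves at least $G-F=2\kappa$ copies of $f$ in $x$ unmatched, and so gives fewer than $Q$ matchings.

- A heavy letter is matched. Then at most $F+Q-G$ copies of $f$ follow its partner.
- A letter of $X$ is matched in $a_r\cdots a_1$. Then the final run $f^G$ of $X$ is unmatched.
- Minor letters of two different blocks $X_c$ are matched in $Y$. Then a run $f^G$ between them can be matched only inside $Y$.

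If none of these events occurs, all matchings on letters other than $f$ join a single $X_c$ to $Y$. The total is at most $Q+r+1$, with equality only for Type II. ∎

**Proposition 5.** *If the system has a solution, then $\{x,y\}$ has a db pattern of price at most $B$.*

*Proof.* Given a solution $\tau$, put
$$J_s=H_s+b+U+R+Q+\kappa,\qquad p=\sum_{s=1}^rV^{I+\kappa+M\tau_s}\,a_s\,V^{J_s}.$$
The price of $p$ is $\sum_s\Lambda_s+r(I-U+2\kappa+1)+M\sum_s\tau_s\le B$.

Let $z\in[x,y]$, and fix an optimal path that produces $z$. Each letter of $z$ then comes from $x$, from $y$, or from both if it is matched.

*Case 1: $z$ has no heavy letter.* The alignment is of Type II, for some clause $c$. Choose $s\in Dom(c)$ with $\tau_s\ge\theta:=c(s)$, and consider the matched $a_s$ of $X_c$. It is followed in $X_c$ by $(D+1-\theta)M$ matched copies of $f$, and then by a $g$ that is matched in $Y$. Thus at most $\theta M$ copies of $f$ in $Y$ precede its partner.

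Every $f$ of $x$ is matched, so we can count the copies of $f$ in $y$ alone. This $a_s$ is therefore preceded in $z$ by at most
$$2U+R+(Q-G+\theta M)+\kappa\le I+\kappa+M\tau_s$$
letters. It is followed by at most $|z|\le W\le J_s$ letters. Hence $p$ covers $z$.

*Case 2: $z$ has a heavy letter.* Let $s$ be the least level present. Scan the heavy copies of $a_s$ in $z$ from the left. Let $o$ be the first one that is matched, or is the $P$-th, or is the last.

No $\psi$ precedes $o$ in $z$. Indeed, in Type II all matchings come after $o$, and the copies of $\psi$ come after them. In Type I the matched heavy letter is $o$ or comes after $o$, and the copies of $\psi$ come after it. So $o$ is preceded by at most $U+(P-1)+(|y|-b)<2P\le I$ letters.

If $o$ is matched, the alignment is of Type I. The letters after $o$ are then among at most $H_s$ heavy letters, $\psi^b$, one matched run $\gamma^U$, $\varphi^R$, the $Q$ copies of $f$ in $X$, and the minor letters. There are at most $J_s$ of them.

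If $o$ is not matched, at most $H_s-P$ heavy letters follow it. When $o$ is the last copy, this uses $K_s\ge P$. At most $U+R+Q+\kappa$ other letters of $x$ follow it, and at most $|y|\le b+P$ letters of $y$. The total is again at most $J_s$. In both situations $p$ covers $z$. ∎

**Proposition 6.** *If $\{x,y\}$ has a db pattern of price at most $B$, then the system has a solution.*

*Proof.* By Theorem 1, we may take the pattern to be reduced. By Propositions 1 and 4, the following lists belong to $[x,y]$.

- From the Type I alignment that matches the first heavy $a_s$, we obtain $w_s=\gamma^Ua_s^{K_s}\gamma^U$ and, for $1\le h\le K_s$,
$$z_{s,h}=\gamma^U\,a_s^h\,\psi^b\,a_s^{K_s-h}\,a_{s+1}^{K_{s+1}}\cdots a_r^{K_r}\,\gamma^U\varphi^Rf^Q.$$
Each $z_{s,h}$ has length $\Lambda_s$.
- From a Type II alignment of the trivial clause of $s$, we obtain the list $w'_s$ consisting of $a_s^{K_s}$ followed by the matched letters. It uses only $a_s$, $f$ and $g$.
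- From the Type II alignment of $c$ that embeds $X_c$ in $Y$, we obtain
$$v_c=\gamma^{2U}\varphi^Rf^{Q-G}X_cf^{Q-G}\psi^b.$$

*Step 1: for every $s$, there is an $a_s$-disjunct, and it covers all the $z_{s,h}$.* We use induction on $s$. For each $s'<s$, the $a_{s'}$-disjunct has length at least $\Lambda_{s'}\ge H_{s'}$. By (4), the price left for all the remaining disjuncts is at most
$$(r+1)W+\sum_{s'\ge s}H_{s'}\le\Bigl(\frac18+\frac87\Bigr)H_s<\frac{13}{8}H_s\le2K_s-|y|.$$
So at most one remaining disjunct has length $K_s$ or more. It cannot be variable-only, because $\omega(K_s)\ge2K_s-|y|$.

The lists $w_s$, $w'_s$ and $z_{s,h}$ have length at least $K_s$ and avoid $a_1,\dots,a_{s-1}$. Hence this one disjunct exists and covers all of them. Its letter occurs in both $w_s$ and $w'_s$, so it is $a_s$.

Write the $a_s$-disjunct as $V^{i_s}a_sV^{j_s}$. Since $B=S+\sum_s\Lambda_s$, Step 1 implies
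$$\Lambda_s\le i_s+j_s+1\le\Lambda_s+S,\tag{5}$$
and every disjunct other than these $r$ has length at most $S$.

*Step 2: $j_s\ge\Lambda_s-U-1$.* By (2), each $z_{s,h}$ has an $a_s$ in the window of positions from $t:=\Lambda_s-j_s$ to $i_s+1$. By (5), this window has at most $S+1=b$ positions.

Suppose that $t\ge U+2$. If $t-U-1\le K_s$, take $h=t-U-1$. The window then lies inside the run $\psi^b$ of $z_{s,h}$. Otherwise take $h=K_s$, and the window begins after the last $a_s$. Both are impossible, so $t\le U+1$.

*Step 3: the left exponents give a solution.* The list $v_c$ is longer than $S$, so some $a_s$-disjunct covers it. The letter $a_s$ occurs in $v_c$ only if $s\in Dom(c)$. It then occurs once, after at least $I+Mc(s)$ letters. Thus every clause $c$ has an $s\in Dom(c)$ with $i_s\ge I+Mc(s)$.

The trivial clauses give $i_s\ge I$ for all $s$. Hence $\tau_s=\lfloor(i_s-I)/M\rfloor$ defines a non-negative vector that satisfies all clauses. By Step 2,
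$$B\ge\sum_s(i_s+j_s+1)\ge\sum_s(I+M\tau_s+\Lambda_s-U).$$
It follows that $M\sum_s\tau_s\le MT+r(2\kappa+1)<M(T+1)$, so $\tau$ is a solution. ∎

The Exponential Time Hypothesis (ETH) [11] asserts that, for some $s_0>0$, 3-SAT with $v$ variables cannot be decided in time $O(2^{s_0v})$. Logarithms below have base 2.

**Theorem 3.** *Restrict the decision problem for $(\mathcal L_1,k_1)$ to two lists. It is W[1]-hard with parameter $\sigma$. Moreover, under ETH there is a $\delta>0$ such that:*

1. *for every sufficiently large fixed $\sigma$, it has no algorithm with running time $O(n^{\delta\sigma})$;*
2. *when the alphabet is part of the input, it has no algorithm with running time $O(n^{\delta\log n})$.*

*Proof.* Consider a constraint problem with $t$ variables over $\{0,\dots,D-1\}$, given by a list of forbidden non-empty partial assignments. We form a threshold system with $r=2t$ and $T=t(D-1)$. For $1\le h\le t$ and $0\le u\le D-2$, include the clause
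$$\tau_h\ge u+1\ \lor\ \tau_{t+h}\ge D-1-u.$$
These clauses and the budget $T$ hold together exactly when $\tau_h+\tau_{t+h}=D-1$ for all $h$. For each forbidden assignment $(u_h)_{h\in J}$, include
$$\bigvee_{h\in J}\bigl(\tau_h\ge u_h+1\ \lor\ \tau_{t+h}\ge D-u_h\bigr).$$
Under those equalities, this says that $\tau_h\ne u_h$ for some $h\in J$. Add the trivial clauses. By Propositions 5 and 6, the constraint problem is satisfiable exactly when the resulting two lists, over $2t+5$ letters, have a db pattern with $k_1\le B+2$.

The existence of a clique of size $t$ is such a constraint problem, and it is W[1]-hard in $t$ [6]. Our reduction takes $64^t$ times a polynomial number of steps, which proves the first assertion.

For the others we group variables, as in [14]. Split the $v$ variables of a 3-CNF formula into $t$ groups, and regard each group as one variable with $D=2^{\lceil v/t\rceil}$ values. Each clause forbids at most $D^3$ partial assignments. Both $n$ and the time of the reduction are therefore at most $2^{C(t+v/t)}$, for an absolute constant $C\ge1$. Put $\delta=s_0/(10C^2)$.

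For item 1, take $t=\lfloor(\sigma-5)/2\rfloor$, so that $2t+5\le\sigma\le8t$. The supposed algorithm would decide 3-SAT in time $O(2^{Cv/t}+2^{8C\delta v})$. This contradicts ETH once $t\ge C/s_0$.

For item 2, take $t=\lceil\sqrt v\rceil$. Then $\log n\le3C\sqrt v$, and the total time would be $O(2^{9C^2\delta v})$. This again contradicts ETH. ∎

### 3.6 Arbitrarily many lists over an arbitrary alphabet

Finally, we prove NP-hardness for $(\mathcal L_1,k_1)$ itself, in a form that does not depend on the nerve. The proof encodes a family of words as the maximum common subsequences of two lists, a device also used by Shida et al. [15].

**Theorem 4.** *When $m$ and $\sigma$ are unbounded, the decision problem for $(\mathcal L_1,k_1)$ is NP-complete. Unless P = NP, no polynomial-time algorithm finds a db pattern whose cost is within a constant factor of the minimum. Both hardness statements hold for every nerve function and for the free-nerve version.*

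*Proof.* Membership in NP follows from Theorem 1 and Proposition 3.

Take a Hitting Set instance with universe $\{a_1,\dots,a_t\}$ and $\mu\ge1$ non-empty sets, and let $\rho\le t$ be its optimum. Let $A=a_1\cdots a_t$, let $A_c$ be the subsequence formed by the $c$-th set, and put $w=t+1$. With new letters $g_c$ and $h_c$, define
$$B_c=g_c^{cw}A_ch_c^{(\mu+1-c)w-|A_c|},\qquad x_0=B_1\cdots B_\mu,$$
$$y_0=g_\mu^{\mu w}\cdots g_1^{\mu w}\,A\,h_\mu^{\mu w}\cdots h_1^{\mu w}.$$

Each $B_c$ is a common subsequence of length $(\mu+1)w$. Because of the opposite orders, any common subsequence consists of copies of one $g_c$, a subsequence of $A$, and copies of one $h_{c'}$. If either run is empty, or if $c<c'$, its length is at most $\mu w+t$. Otherwise $c=c'$, and it is a subsequence of $B_c$. Thus the maximum common subsequences are exactly the $B_c$.

Put $n_0=|x_0|+|y_0|+2$, $\beta=(t+1)(t+2n_0+1)$ and $b=\beta+t$. With further new letters, all distinct, let $E$ consist of
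$$x=x_0\psi_1\cdots\psi_b\qquad\text{and}\qquad y_i=y_0\eta_i\quad(1\le i\le2t).$$

Given a hitting set $H$, consider $\sum_{a\in H}V^{n_0}aV^{b+n_0}$. A list in $[x,y_i]$ has length at most $b+n_0$ and contains some $B_c$ as a subsequence of its first $n_0$ letters. A list in $[y_i,y_{i'}]$ has length at most $n_0$ and contains $y_0$. So this pattern is db wrt. every nerve. Its price is $|H|\beta(1+\frac1{t+1})$.

Conversely, from a pattern of price $\pi$ that is db wrt. any nerve, we extract a hitting set of size at most $\pi/\beta$. If $\pi\ge t\beta$, take the universe. Otherwise, reduce the pattern by Theorem 1. Its variable-only disjunct is shorter than $\beta$, since
$$\omega(\beta)\ge2t(\beta-|y_0|-1)\ge t\beta.$$
Let $Z'$ be the set of letters whose disjuncts have length at least $\beta$. Then $|Z'|\le\pi/\beta<t$.

The nerve contains some edge $\{x,y_i\}$. For each $c$, the list $B_c$ followed by all the letters $\psi_s\notin Z'$, in order, lies in $[x,y_i]$ and has length at least $\beta$. Hence $Z'$ contains a letter of $B_c$. Replace each $g_c$ or $h_c$ in $Z'$ by a member of the $c$-th set, and discard the other letters outside the universe. The result is the required hitting set.

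For every nerve, the least price is therefore at least $\rho\beta$ and less than $(\rho+1)\beta$. This proves NP-hardness. Since $m=2t+1\le\beta$, the least cost is at most $3\rho\beta$. An $\alpha$-approximate pattern thus yields a hitting set of size at most $3\alpha\rho$. But approximating Set Cover, or equivalently Hitting Set, within any constant factor is NP-hard [5]. ∎

## 4 Conclusions and Future Work

For the distance, languages and costs of [8], minimal distance-based patterns can be computed exactly without enumerating alignments or intermediate lists. The time is polynomial for $\mathcal L_0$. For $\mathcal L_1$, it is polynomial over every fixed alphabet and quasi-polynomial for every fixed number of lists. Under ETH, the exponent must grow linearly with the alphabet size, and the logarithmic exponent for two lists cannot be improved by more than a constant factor.

We have not determined the best constant in the exponent $2\sigma+4$, nor whether the product $m\log n$ is necessary as $m$ grows. Theorem 1 also shows that $k_1$ never rewards a second letter in a disjunct, because its fitness term depends only on the variable-only disjunct. The exact fitness function of [8], which measures the distance from each example to the nearest uncovered list, can reward more specific patterns. Our normal form does not apply to that function, and we leave its minimisation open.
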